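\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\md}{\,{\rm d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}

\title{Convergence and Divergence of the Barrier Series\\ for Dividends under Exponential Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
The surplus of an insurer is a Brownian motion with drift $\mu>0$ and volatility $\sigma$. The insurer maximises the expected exponential utility of the dividends discounted at rate $\delta$, and the dividend rate is bounded by $\xi\in(\delta\sigma^2/(2\mu),\infty]$. Formal power series in the discounted risk aversion have been proposed for the value function and the optimal barrier. Their coefficients were seen to explode for some parameters, and their convergence was left open.

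We prove that these series always have a positive radius of convergence. The barrier series continues analytically along the positive axis until the barrier reaches zero, and the continuation is optimal. Hence one summation formula recovers an optimal strategy from the formal coefficients for all parameters. We also prove that divergence does occur: as $\delta\to0$ with $\mu,\sigma,\xi$ fixed, the radius is asymptotic to $2\pi\delta/\min(\mu,\xi)$, a vanishing fraction of the range on which the barrier is positive. For unbounded rates and $\delta\to\infty$, the series asymptotically cover that whole range.

\medskip\noindent
{\it 2020 Mathematics Subject Classification:} Primary 93E20; Secondary 91G05, 35R35, 35C10.
\end{abstract}

\section{Introduction}
Since de Finetti \cite{defin}, an insurance portfolio has often been valued by the dividends that it can pay before ruin; see \cite{avanzi} for a survey. For a Brownian surplus and risk-neutral shareholders the best strategy is explicit. Jeanblanc-Picqu\'e and Shiryaev \cite{js} and Asmussen and Taksar \cite{astak} showed that one should pay as much as possible above a constant barrier and nothing below it.

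Gerber and Shiu \cite{gs} suggested applying a utility function to the present value of the dividends. For exponential utility with parameter $\gamma$, the problem at time $t$ then depends on the discounted risk aversion $z=\gamma e^{-\delta t}$. Grandits, Hubalek, Schachermayer and \v Zigo \cite{ghsz} treated unrestricted payments. They proved that a time-dependent barrier is optimal provided that a certain integral equation is solvable. Eisenberg and Kr\"uhner \cite{ek} treated bounded rates. They determined when paying at the maximal rate is optimal and estimated the loss caused by constant barriers. For discrete time we refer to B\"auerle and Ja\'skiewicz \cite{bj} and, on small risk aversion, to \cite{bps}.

Both \cite{ghsz} and \cite[Section 5.1]{ek} try to compute the solution by expanding the value function and the barrier in powers of $e^{-\delta t}$. Smooth fit gives a recursion for the coefficients. The output looks reliable for some parameters and explodes for others. As \cite{ek} points out, the computations cannot tell divergence from numerical error. This failure is one of the reasons given there for studying suboptimal strategies instead. Neither paper proves convergence for any $z\ne0$ when the barrier is positive.

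We show that the recursion always contains the solution, although its series need not converge where it is needed. The series converge for small $z$. Their analytic continuation exists as long as the barrier is positive, and it is optimal. So the Mittag-Leffler sum of the barrier series solves the control problem, for bounded and for unbounded rates (Theorem \ref{t:main}). On the other hand, for small $\delta$ the radius of convergence is asymptotic to $2\pi\delta/(\mu\wedge\xi)$ (Theorem \ref{t:radius}). The obstruction cannot be seen on the real axis: the barrier takes different values when it is continued along the two sides of a purely imaginary risk aversion. We determine the radius only asymptotically, and not for fixed intermediate parameters.

Our tool is policy improvement for complex risk aversion. Viewing policy improvement as Newton's method is classical \cite{pb}. So is compensating a loss of derivatives by quadratic convergence on shrinking domains \cite{moser}. Analyticity of a parabolic free boundary at finite times goes back to Friedman's work on the Stefan problem \cite{friedman}. Here we need it at $t=\infty$, where the equation is singular, and far from the real axis. The estimates on the real axis use the hodograph method \cite{kn} and a comparison argument from the theory of supercooled liquids \cite{fp}.

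Section 2 introduces the series and states the results. Section 3 develops complex policy improvement and proves convergence. Section 4 continues the barrier along the real axis, and Section 5 finds the radius. Section 6 gives two examples. The parabolic estimates are collected in the appendix.

\section{Motivation}
Let $\mu,\sigma,\delta,\gamma>0$ and $\xi\in(0,\infty]$. The surplus after dividends is
\[
X_t=x+\mu t+\sigma W_t-S_t ,
\]
where $W$ is a standard Brownian motion. The accumulated dividends $S$ are adapted, right-continuous and non-decreasing, and no payment exceeds the current surplus. If $\xi<\infty$, then $S$ is absolutely continuous with $S_0=0$ and rate at most $\xi$. Payments stop when $X$ reaches $0$. Put $Z=\int_{[0,\infty)}e^{-\delta t}\md S_t$. The maximal expected utility $V(t,x)$ of the dividends paid from time $t$ on, discounted to time $0$, satisfies
\[
1-\gamma V(t,x)=\inf_S\mE_x\big[e^{-zZ}\big],\qquad z=\gamma e^{-\delta t}.
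\]
A barrier strategy pays nothing below the barrier. Above it, it pays at rate $\xi$, or pays the whole excess if $\xi=\infty$. For $\xi\le\delta\sigma^2/(2\mu)$ the zero barrier is optimal \cite[Proposition 3.2]{ek}. \emph{We assume throughout that $\xi>\delta\sigma^2/(2\mu)$.}

Let $\theta_n>0>\zeta_n$ be the roots of $\frac{\sigma^2}2\lambda^2+\mu\lambda=\delta n$. Let $\eta_n$ be the negative root when $\mu$ is replaced by $\mu-\xi$, and put $\eta_1=0$ if $\xi=\infty$. Up to the normalisation of the coefficients, the series in question are
\begin{equation}\label{series}
\begin{gathered}
b(z)=\sum_{n\ge0}a_nz^n,\qquad g(z,x)=\sum_{n\ge1}L_nz^n\big(e^{\theta_nx}-e^{\zeta_nx}\big),\\
h(z,x)=1-e^{-\xi z/\delta}+e^{-\xi z/\delta}\sum_{n\ge1}J_nz^ne^{\eta_nx}.
\end{gathered}
\end{equation}
Here $g$ and $h$ are the candidates for $\gamma V$ below and above the barrier $b$, and $h$ is omitted if $\xi=\infty$. On $x=b(z)$ one requires
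\begin{equation}\label{fit}
\begin{aligned}
&g=h,\quad g_x=h_x,\quad g_x=z(1-g)&&\text{if }\xi<\infty,\\
&g_x=z(1-g),\quad g_{xx}=-zg_x&&\text{if }\xi=\infty.
\end{aligned}
\end{equation}
In the first line, the third condition may be replaced by $g_{xx}=h_{xx}$, as in \cite{ek}.

The terms of order $z$ give the risk-neutral value function $w_0$ and its barrier. The only real solution for the latter is
\[
a_0=\frac1{\theta_1-\zeta_1}\log\frac{\zeta_1(\zeta_1-\eta_1)}{\theta_1(\theta_1-\eta_1)}>0 .
\]
We have $w_0\in C^2$, $w_0'(a_0)=1$, $w_0''(a_0)=\eta_1$, and $w_0'''>0$ on $[0,a_0]$.

For $n\ge1$ the terms of order $z^{n+1}$ form a linear system for $L_{n+1}$, $J_{n+1}$ and $a_n$. The unknown $a_n$ occurs only in the last condition, with the non-zero factor $w_0''(a_0)$ if $\xi<\infty$ and $w_0'''(a_0-)$ if $\xi=\infty$. The other conditions determine $L_{n+1}$ and $J_{n+1}$, because $e^{\theta_{n+1}x}-e^{\zeta_{n+1}x}$ is positive and increasing while $e^{\eta_{n+1}x}$ is positive and decreasing. So \eqref{fit} has exactly one formal solution with $a_0>0$, and this solution is real.

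Since $\theta_n,\zeta_n,\eta_n=O(\sqrt n)$, the radii of convergence in \eqref{series} do not depend on $x$. Let $R$ be the smallest of them, and let $R_b\ge R$ be the radius of $b$.

\begin{Thm}\label{t:main}
Let $\delta\sigma^2/(2\mu)<\xi\le\infty$.
\begin{enumerate}
\item[(a)] $R>0$.
\item[(b)] There is $z^*\in(0,2\mu/\sigma^2]$ such that $b$ continues analytically along $[0,z^*)$, is positive there and tends to $0$ at $z^*$. If $\xi=\infty$, then $z^*=2\mu/\sigma^2$.
\item[(c)] Put $b=0$ on $[z^*,\infty)$. For every $\gamma>0$ the strategy with barrier $b(\gamma e^{-\delta t})$ is optimal. For $z<R\wedge z^*$ the series $g$ and $h$ sum to $\gamma V$ on their respective sides of the barrier.
\item[(d)] For all $z\in[0,z^*)$,
\begin{equation}\label{ML}
b(z)=\lim_{\eps\downarrow0}\sum_{n\ge0}\frac{a_nz^n}{\Gamma(1+\eps n)} .
\end{equation}
\end{enumerate}
\end{Thm}

\begin{Thm}\label{t:radius}
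Fix $\mu,\sigma>0$ and $\xi\in(0,\infty]$.
\begin{enumerate}
\item[(a)] As $\delta\downarrow0$,
\[
R\sim R_b\sim\frac{2\pi\delta}{\mu\wedge\xi},\qquad\text{whereas}\qquad z^*\to\frac{2\mu}{\sigma^2}.
\]
Moreover, the continuation of $b$ along rays satisfies
\begin{equation}\label{limit}
b\Big(\frac{\delta\lambda}{\mu\wedge\xi}\Big)-a_0\longrightarrow\frac{\sigma^2}{2\mu}\log\frac{e^\lambda-1}{\lambda},
\end{equation}
locally uniformly in $\lambda\in\mathbb C\setminus\{iy:y\in\mathbb R,\ |y|\ge2\pi\}$.
\item[(b)] If $\xi=\infty$, then $\liminf_{\delta\to\infty}R\ge2\mu/\sigma^2=z^*$.
\end{enumerate}
\end{Thm}

In the proofs we measure money in units of $\sigma^2/(2\mu)$ and time in units of $\sigma^2/(2\mu^2)$. Thus $\mu=1$, $\sigma^2=2$ and $\xi>\delta$. We write
\[
z=\delta s,\qquad D=s\partial_s=z\partial_z,
\]
and regard everything as a function of $s$. For a given strategy we use the three functions
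\[
u=\mE_x[e^{-zZ}],\qquad w=\frac{1-u}z,\qquad H=w_x+zw-1=-\frac{u_x+zu}z .
\]
Dividends should be paid where $H<0$ and withheld where $H>0$.

\section{Policy Improvement for Complex Risk Aversion}
\subsection{The return function of a complex barrier}
For a positive barrier $b(s)$, the equation for the return function is
\begin{equation}\label{lin}
\delta(D+1)w=w_{xx}+w_x-\xi H\one_{\{x>b\}},\qquad w(s,0)=0,
\end{equation}
with $w$ and $w_x$ continuous at $b$. If $\xi=\infty$, it is posed on $0<x<b$ only, with $H=0$ at $x=b$. Using limits from below at $x=b(s)$, define
\[
\big(\Phi(b),\Psi(b)\big)=\begin{cases}(H,H_x)&\text{if }\xi<\infty,\\ (H_x,H_{xx})&\text{if }\xi=\infty.\end{cases}
\]
Smooth fit means $\Phi(b)=0$.

To give \eqref{lin} a meaning for complex $b$, we straighten the barrier. Let $q>0$. Put $I=(0,\infty)$ if $\xi<\infty$ and $I=(0,q)$ if $\xi=\infty$. Let $\chi$ be real and smooth on $\bar I$, with $\chi(0)=0$ and $\chi(y)=1$ for $y\ge q$. We substitute
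\[
x=y+(b(s)-q)\chi(y),\qquad \kappa=1+(b-q)\chi',\qquad y\in I .
\]
In \eqref{lin}, $\partial_x$ then stands for $\kappa^{-1}\partial_y$, $D$ stands for $D-\chi\,(Db)\,\partial_x$, and $\{x>b\}$ stands for $\{y>q\}$.

Let $m(y)=e^{y-q}$ for $y\le q$ and $m(y)=e^{(1-\xi)(y-q)}$ for $y>q$. Write $\|\cdot\|$ for the norm of $L^2(I,m\md y)$, and put $\|v\|_1^2=\|v\|^2+\|v_y\|^2$. Let $\cV$ be the space of all $v$ with $v(0)=0$ and $\|v\|_1<\infty$. Integrating $(|v|^2m)'$ over $(0,q)$ gives
\begin{equation}\label{trace}
|v(q)|^2\le3\|v\|\,\|v\|_1 .
\end{equation}
For $\xi<\infty$, the function $w_\infty=(1-e^{-\xi s})/z$ solves the equation above the barrier, and we seek $w=w_\infty\chi+v$ with $v\in\cV$. For $\xi=\infty$ we seek $w=v\in\cV$. Then \eqref{lin} becomes
\begin{equation}\label{abs}
\delta Dv+A_sv=F(s)\quad\text{in }\cV',
\end{equation}
where $A_s$ is the operator of the form
\begin{gather*}
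\mathfrak a_s(v,\varphi)=\int_I\big(\kappa^{-2}v_y\bar\varphi_y+\alpha v_y\bar\varphi+\delta v\bar\varphi\big)m\md y+z\,\mathfrak k(v,\varphi),\\
\alpha=\kappa^{-2}-\kappa^{-1}-\kappa^{-3}\kappa_y-\delta\chi\kappa^{-1}Db .
\end{gather*}
For $\xi<\infty$ we have $\mathfrak k(v,\varphi)=\xi\int_q^\infty v\bar\varphi\,m\md y$, and $F$ is smooth on $[0,q]$ and zero beyond $q$. For $\xi=\infty$ we have $\mathfrak k(v,\varphi)=v(q)\bar\varphi(q)/\kappa(q)$, and $F$ is the point mass $1/\kappa(q)$ at $q$.

Fix $\Lambda\ge1$. Let $\Omega\subset\{|s|<\Lambda\}$ be a domain containing $0$. Let $\omega$ be holomorphic on $\Omega$, with $|\omega|\le\Lambda$ and $\re\omega\ge1/\Lambda$. We call $\Omega$ \emph{invariant} if the solutions of $\dot s=\omega(s)s$ that start in $\Omega$ stay there for all negative times. For constant $\omega$ these solutions are rays or logarithmic spirals.

Let $K\ge4$. A holomorphic $b$ on an invariant domain is \emph{$K$-regular} if $\delta$, $1/\delta$, $1/q$, $e^q$, $\|\chi\|_{C^4}$, $|b|$, $|Db|$ and $1/|\kappa|$ are at most $K$, and
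\begin{equation}\label{coer}
\re\big(\omega(s)\,\mathfrak a_s(v,v)\big)\ge K^{-1}\|v\|_1^2-\Lambda\delta|s|\,\|v\|^2\qquad(s\in\Omega,\ v\in\cV).
\end{equation}
In the next two results, $C$ denotes constants that depend only on $\xi$ and $\Lambda$. Note that a $K$-regular barrier is still $2K$-regular after $b$ and $Db$ are changed by at most $K^{-C}$.

\begin{Lem}\label{l:lin}
Let $b$ be $K$-regular on $\Omega$. Let $F:\Omega\to\cV'$ be holomorphic, with $\|F\|_{\cV'}+\|F|_{(0,q)}\|_{H^2(0,q)}\le M$. Then \eqref{abs} has a unique holomorphic solution $v:\Omega\to\cV$. It depends continuously on $b$, $Db$ and $F$, and holomorphically on any holomorphic parameter in them. If $0<\rho<1$ and $\Omega$ contains the disc of radius $\rho|s|$ about $s$, then
\[
\|v(s)\|_{C^3[0,q]}\le(K/\rho)^CM .
\]
\end{Lem}
The proof is given in the appendix. In particular, $\Phi(b)$ and $\Psi(b)$ are holomorphic, and they are bounded by $(K/\rho)^C$ at such points. We call a regular barrier \emph{exact} if $\Phi(b)=0$ and $b(0)$ is real and positive.

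\subsection{Is an almost exact barrier close to an exact one?}
\begin{Prop}\label{p:newton}
There is $N=N(\xi,\Lambda)$ with the following property. Let $\Omega_\rho$, $0\le\rho\le1$, be increasing invariant domains. Assume that, for $\rho'<\rho$ and $s\in\Omega_{\rho'}$, the disc of radius $(\rho-\rho')|s|/K$ about $s$ lies in $\Omega_\rho$. Let $b$ be $K$-regular on $\Omega_1$, with $b(0)=q$ and
\[
|\Psi(b)|\ge K^{-1},\qquad|\Phi(b)|\le K^{-N}\qquad\text{on }\Omega_1 .
\]
Then there is an exact barrier $b^*$ on $\Omega_0$ with $|b^*-b|\le K^{-2}$.
\end{Prop}
\begin{proof}
Put $\rho_j=2^{-j}$, $K_j=2^jK$, $b_0=b$ and
\[
b_{j+1}=b_j+d_j,\qquad d_j=-\Phi(b_j)/\Psi(b_j).
\]
Assume inductively that, on $\Omega_{\rho_j}$, the barrier $b_j$ is $2K$-regular, $|\Psi(b_j)|\ge1/(2K)$, and $\eps_j:=\sup|\Phi(b_j)|\le K_j^{-N}$. We may assume $\eps_j>0$.

By Cauchy's estimate, $|d_j|+|Dd_j|\le K_j^C\eps_j$ on $\Omega_{3\rho_j/4}$. So $b_j+\vartheta d_j$ is $4K$-regular there for all complex $\vartheta$ with $|\vartheta|\le K_j^{-C}/\eps_j$. By Lemma \ref{l:lin}, $\Phi(b_j+\vartheta d_j)$ and $\Psi(b_j+\vartheta d_j)$ are holomorphic in $\vartheta$ and bounded by $K_j^C$ on $\Omega_{\rho_{j+1}}$. Cauchy's estimate in $\vartheta$ gives, on that domain,
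\begin{equation}\label{taylor}
|\Psi(b_{j+1})-\Psi(b_j)|\le K_j^C\eps_j,\qquad|\Phi(b_{j+1})-\Phi(b_j)-\dot\Phi|\le K_j^C\eps_j^2 ,
\end{equation}
where $\dot\Phi$ is the derivative at $\vartheta=0$.

To compute $\dot\Phi$, let $\dot w=\partial_\vartheta w-\chi d_jw_x$ be the derivative of $w$ at fixed $x$. It is holomorphic with values in $\cV$, because $w_x$ is continuous and \eqref{lin} gives $w_{yy}\in L^2(m\md y)$. It solves the homogeneous version of \eqref{lin} on each side of the barrier.

If $\xi<\infty$, then $w_{xx}$ jumps by $\xi\Phi(b_j)$ at the barrier, so $\dot w_x$ jumps by $-\xi\Phi(b_j)d_j$. If $\xi=\infty$, differentiating the boundary condition gives $\dot w_x+z\dot w=-\Phi(b_j)d_j$. In both cases $\dot w$ solves \eqref{abs}, where $F$ is a point mass at $q$ of size at most $K^C\eps_j^2$. Lemma \ref{l:lin} therefore yields
\[
|\dot\Phi-\Psi(b_j)d_j|\le K^C\|\dot w\|_{C^2[0,q]}\le K_j^C\eps_j^2 .
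\]
Together with \eqref{taylor}, this gives $\eps_{j+1}\le K_j^C\eps_j^2\le K_{j+1}^{-N}$ if $N\ge2C$.

The changes of $b$, $Db$ and $\Psi$ add up to at most $\sum_jK_j^{C-N}$. For large $N$ this closes the induction. The barriers converge on $\Omega_0$ to a regular $b^*$ with $\Phi(b^*)=0$ and $|b^*-b|\le K^{-2}$. At $s=0$, equation \eqref{lin} is an ordinary differential equation that involves only $b_j(0)$. So every $b_j(0)$ is real, and $b^*(0)\ge q-K^{-2}>0$.
\end{proof}

\subsection{Convergence of the series}
\begin{Prop}\label{p:series}
The Taylor series of an exact barrier is the series $b$ in \eqref{series}. If its domain contains $\{|z|<\rho\}$, then $R\ge\rho$, and $g$ and $h$ represent $zw$ on that disc.
\end{Prop}
\begin{proof}
By \eqref{lin}, $w$ is smooth in $y$ on each side of $q$, and all its $y$-derivatives are holomorphic in $s$. At $s=0$ the map $y\mapsto x$ is a real diffeomorphism. We can therefore rewrite the Taylor series of $zw$ as a formal series in $z$ whose coefficients are functions of $x$.

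Below the barrier, the $n$th coefficient solves $f''+f'=\delta nf$ and vanishes at $0$. Above it, the $n$th coefficient of $e^{\xi s}u-1$ solves $f''+(1-\xi)f'=\delta nf$ and lies in $L^2(m\md y)$, which excludes the growing solution. So the formal series have the form \eqref{series}. They satisfy \eqref{fit}, and hence they are the formal solution.

The function $zw_x(s,0)$ is holomorphic for $|z|<\rho$ and has the coefficients $(\theta_n-\zeta_n)L_n$. So $g$ converges on this disc.

For $h$, let $f=1-e^{\xi s}u=\sum J_nz^ne^{\eta_nx}$, and consider the formal Laurent series
\[
P=z^{-n}e^{-\eta_nx}f,\qquad Q=z^{-n}e^{-\eta_nx}\big(f_x+(\eta_n+1-\xi)f\big).
\]
They satisfy $\delta DP=Q_x$. Evaluate $Q+\delta P\,Db$ on $x=b(s)$. Its variation in a direction $d$ is $\delta D(P(s,b)d)$, which has no constant term. Its constant term is therefore the same as for the constant barrier $a_0$, namely $(2\eta_n+1-\xi)J_n$.

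On the exact barrier, $f$ and $f_x$ are holomorphic for $|z|<\rho$. Computing the constant term on a circle of radius $\rho'<\rho$ gives $|J_n|\le(\rho')^{-n}e^{O(\sqrt n)}$. So $h$ converges for $|z|<\rho$. The sums agree with $zw$ by the identity theorem at fixed $y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(a)]
Take $b\equiv q=a_0$, $\omega=1$ and $\Omega_\rho=\{|s|<(1+\rho)\eps\}$. Then $\kappa=1$ and $\alpha=0$, so $b$ is $K$-regular with $K$ and $\Lambda$ independent of small $\eps$. At $s=0$ we have $\Phi(b)=0$, while $\Psi(b)$ equals $\eta_1\ne0$ if $\xi<\infty$ and $\delta$ if $\xi=\infty$. After enlarging $K$, Proposition \ref{p:newton} applies for small $\eps$. Proposition \ref{p:series} gives $R>0$.
\end{proof}

\section{Continuation along the Real Axis}
In this section $\delta$ is fixed and $\omega=1$. Let $s^*$ be the supremum of all $s_1<1/\delta$ for which there is an exact barrier on a convex neighbourhood of $[0,s_1]$ that is positive on $[0,s_1]$. Put $z^*=\delta s^*\in(0,1]$. By Proposition \ref{p:series}, these barriers are restrictions of one analytic function $b$ on $[0,s^*)$. For real $s$ the substitution of Section 3 is a real diffeomorphism, and $w(s,x)$ does not depend on $\chi$. If $\xi=\infty$, we put $u(s,x)=u(s,b)e^{-z(x-b)}$ for $x>b$. In both cases $u$ is of class $C^{1,2}$.

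\begin{Lem}\label{l:ver}
For $0<s<s^*$ the barrier strategy is optimal, and $u=\inf_S\mE_x[e^{-zZ}]$. The function $P=-u_x/u$ satisfies $P_x\le0$ and $P(s,0)\le1$.
\end{Lem}
\begin{proof}
The controlled process exists by \cite{zvonkin} if $\xi<\infty$, and by Skorokhod reflection if $\xi=\infty$. For $\xi<\infty$, the function $w$ grows at most exponentially in $x$, and by \eqref{series} it is bounded for small $s$. In both cases It\^o's formula shows that $u=\mE_x[e^{-zZ}]$ for the barrier strategy.

Since $z\le1$, the process $\exp(-X_t-z\int_{[0,t]}e^{-\delta r}\md S_r)$, stopped at ruin, is a bounded submartingale. Thus $e^{-x}\le u\le1$, and $0\le P(s,0)\le1$.

Below the barrier we have
\begin{equation}\label{log}
-\delta D\log u=P_x+P-P^2 .
\end{equation}
In particular, $P_x=P^2-P\le0$ at $x=0$. Since $P=z$ on the barrier, differentiating the equation produces no singular term, and
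\begin{equation}\label{burgers}
\delta DP=P_{xx}+BP_x,\qquad B=1-2P-\xi\one_{\{x>b\}} .
\end{equation}
For $\xi=\infty$ this holds on $x<b$, with $P_x=0$ at $x=b$. Hence $Q=P_x$ is a bounded weak solution of $\delta DQ=(Q_x+BQ)_x$, with bounded $B$, locally in $s$.

For small $s$ we have $Q\le0$. Indeed, $Q/z$ converges smoothly to $w_0''$ below the barrier. For $\xi<\infty$ this limit is negative on $[0,a_0]$, and \eqref{series} gives $Q/z=e^{\eta_1(x-a_0)}(\eta_1+O(s))$ above the barrier. For $\xi=\infty$ we use $w_0'''>0$ and $Q(s,b)=0$. Testing the equation with $Q^+e^{-x}$ and applying Gronwall's lemma gives $Q\le0$ for all $s<s^*$.

Therefore $H=u(P/z-1)$ is non-negative below the barrier and non-positive above it. If $\xi=\infty$, then for $x>b$ we have $H=0$ and $u_{xx}+u_x-\delta Du=\delta z(x-b)u\ge0$. By It\^o's formula,
\[
\exp\Big(-z\int_{[0,t]}e^{-\delta r}\md S_r\Big)\,u(se^{-\delta t},X_t),
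\]
stopped at ruin, is a bounded submartingale for every strategy. It converges to $e^{-zZ}$, which proves optimality.
\end{proof}

Since $(1-e^{-zZ})/z$ is non-increasing in $z$, so are the optimal $w$ and its slope $w_x(s,0)$. Hence the limit $p^*=\lim_{s\uparrow s^*}w_x(s,0)\ge1$ exists. The following estimates are proved in the appendix.

\begin{Lem}\label{l:apriori}
If $p^*>1$, then $b$ extends to a positive $C^\infty$ function on $[0,s^*]$, and $|\Psi(b)|$ is bounded away from zero. If $p^*=1$, then $b(s)\to0$ as $s\uparrow s^*$. For $\xi<\infty$, $w$ is of class $C^{1,2}$ up to $s^*$ in both cases.
\end{Lem}

\begin{Prop}\label{p:cont}
We have $p^*=1$.
\end{Prop}
\begin{proof}
Suppose that $p^*>1$. Then $z^*<1$, because $zw_x(s,0)=P(s,0)\le1$. We will continue $b$ beyond $s^*$. Constants in this proof do not depend on $n$.

Take $q=a_0$. Choose $\chi$ non-decreasing, with $\max\chi'$ so close to $1/q$ that $\kappa$ is bounded below by a positive constant on $[0,s^*]$. Let $b_n$ be the $n$th Chebyshev partial sum of $b$ on this interval, corrected by a constant so that $b_n(0)=q$. In every $C^k$ norm, $b_n\to b$ faster than any power of $1/n$.

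By Bernstein's inequality, $b_n$ and $b_n'$ are uniformly bounded within complex distance $2n^{-2}$ of the interval. For large $n$ we have on this neighbourhood $\re\kappa^{-2}\ge c>0$ and $|\alpha|\le C|s|$. By \eqref{trace}, $b_n$ is regular there, with constants independent of $n$. So $\Phi(b_n)$ and $\Psi(b_n)$ are $O(n^C)$ within distance $n^{-2}$ of the interval.

On the interval itself, apply the energy inequality \eqref{energy} of the appendix to \eqref{abs} and to its first two $D$-derivatives. Do this first for $b$ and $b_n$, and then for the difference of the two solutions. The equation turns the resulting bounds into bounds in $C^3[0,q]$. We obtain $|\Psi(b_n)|\ge c$ and $\Phi(b_n)=O(n^{-M})$ on $[0,s^*]$, for every $M$.

Every disc of radius $n^{-2}$ centred on the interval has a radius lying in the interval. The two-constants theorem thus gives $\Phi(b_n)=O(n^{-M})$, for every $M$, within distance $n^{-2}/2$. By Cauchy's estimate, $|\Psi(b_n)|\ge c/2$ within distance $2\eps_n$, where $\eps_n$ is a fixed negative power of $n$.

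Let $\Omega_\rho$ be the $(1+\rho)\eps_n$-neighbourhood of the interval, and let $K=\Lambda/\eps_n$. For large $n$, Proposition \ref{p:newton} gives an exact barrier on a neighbourhood of $[0,s^*]$. It continues $b$ by Proposition \ref{p:series}, so it is still positive slightly beyond $s^*$. This contradicts the definition of $s^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(b)--(d)]
We now know that $b(s^*-)=0$ and that the barrier is optimal for $s<s^*$. It remains to consider $s\ge s^*$.

Let $\xi<\infty$, and extend $w$ as the return function of the strategy with $b=0$ on $[s^*,\infty)$. The optimal value is non-increasing in $s$, so $w(s,\cdot)\le w(s^*,\cdot)$. Hence $H(s,0)\le p^*-1=0$. We also have $H(s^*,\cdot)\le0$ and
\[
\delta(D+1)H=H_{xx}+(1-\xi)H_x-\xi zH-\delta u .
\]
The maximum principle gives $H\le0$. Optimality follows as in Lemma \ref{l:ver}.

Let $\xi=\infty$. From $z\le P\le zw_x(s,0)$ and $p^*=1$ we get $\inf_S\mE_x[e^{-z^*Z}]=e^{-z^*x}$. So immediate liquidation is optimal at $z^*$. Without dividends, $\exp(-z^*e^{-\delta t}X_t)$ has initial drift $z^*(z^*-1+\delta x)e^{-z^*x}$. If $z^*<1$, this is negative for small $x$, and a short wait would be better. Hence $z^*=1$. For $z\ge1$, the process $\exp(-zX_t-z\int_{[0,t]}e^{-\delta r}\md S_r)$ is a submartingale for every strategy, so liquidation is optimal.

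The statement about $g$ and $h$ follows from Proposition \ref{p:series} and analyticity in $s$ at fixed $y$. Finally, the Mittag-Leffler method sums a convergent power series at every point to which it continues analytically along the ray from $0$ \cite[Theorem 32]{hardy}. This is \eqref{ML}.
\end{proof}

\section{The Radius of Convergence}
We construct almost exact barriers on large domains. Put $Y=x-b(s)$. Suppose that $b$ and a function $r(s,Y)$ with $r(s,0)=1$ are given, where $r$ is $C^1$ across $Y=0$. Define
\begin{equation}\label{ansatz}
G=1+r_Y(s,0)+\delta Db,\qquad U=\exp\Big(-\int_0^sG\Big),\qquad w=\frac{1-U}z+U\int_0^Yr .
\end{equation}
On the barrier we then have
\begin{equation}\label{Hs}
H=0,\qquad H_x=U(r_Y+z),\qquad H_{xx}=U(r_{YY}+zr_Y),
\end{equation}
and the differential equation \eqref{lin} holds at $Y=0$. Its $x$-derivative, divided by $U$, is
\begin{equation}\label{r}
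r_{YY}+(1-\xi\one_{\{Y>0\}})r_Y=\delta\big[(D+1)r-(Db)r_Y-s(G-\xi\one_{\{Y>0\}})r\big],
\end{equation}
with $D$ taken at fixed $Y$. The condition $w(s,0)=0$ reads
\begin{equation}\label{bc}
\delta\int_{-b}^0r\md Y=\frac{U^{-1}-1}s .
\end{equation}
For $\xi=\infty$ only $Y<0$ occurs, and we impose $r_Y(s,0)=-z$. Thus solving \eqref{r} and \eqref{bc} amounts to finding an exact barrier.

\subsection{Small discount rates}
Fix $\xi$ and $\omega\in\{1,e^{i\pi/4},e^{-i\pi/4}\}$. Put
\[
\nu=1\wedge\xi,\qquad E(s)=\frac{e^{\nu s}-1}{\nu s},\qquad
\Sigma_\omega=\mathbb C\setminus\Big\{\frac{2\pi ik}\nu e^{\omega\tau}:k\in\mathbb Z\setminus\{0\},\ \tau\ge0\Big\}.
\]
The domain $\Sigma_\omega$ is preserved by the backward flow, is simply connected, and contains no zero of $E$. Let $\log E$ be the branch on $\Sigma_\omega$ that vanishes at $0$.

\begin{Prop}\label{p:small}
Every compact subset of $\Sigma_\omega$ lies in an invariant domain $\Omega_0\subset\Sigma_\omega$ which carries an exact barrier for all small $\delta$. As $\delta\downarrow0$, we have $b-b(0)\to\log E$ uniformly on $\Omega_0$.
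\end{Prop}
\begin{proof}
\emph{Step 1: a formal solution.} We use formal series in $\sqrt\delta$ whose coefficients are polynomials in $\log\delta$ and holomorphic in $s\in\Sigma_\omega$. Put $j=0$, $\frac12$ or $1$ according as $\xi<1$, $\xi=1$ or $\xi>1$. We seek
\[
b=(1+j)\log\frac1\delta+\beta,\qquad\beta=\sum_{i\ge0}\delta^{i/2}\beta_i .
\]
Given $\beta$, we first solve \eqref{r} for $Y>0$, order by order, with $r(s,0)=1$.
\begin{itemize}
\item If $\xi<1$, we take the coefficients in $e^{(\xi-1)Y}\mathbb C[Y]$. If $1<\xi<\infty$, we take them in $\mathbb C[Y]$. In either class, $\partial_Y^2+(1-\xi)\partial_Y$ maps the functions vanishing at $0$ bijectively onto the whole class. Both classes are square integrable for the weight $m$.
\item If $\xi=1$, we use the variable $T=\sqrt\delta\,Y$. Then \eqref{r} reads $r_{TT}-(D+1)r=O(\sqrt\delta)$, with leading term $e^{-T}$. Each further coefficient solves a Dirichlet problem for $D+1-\partial_T^2$ on $T>0$. After conjugation by $e^{\eps T}$, with $\eps>0$ small, $\omega$ times the form of $1-\partial_T^2$ is coercive. The proof of Lemma \ref{l:lin} thus gives a unique holomorphic solution. It decays exponentially in $T$, together with all its derivatives.
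\end{itemize}
This determines $r_Y(s,0)$, which is prescribed if $\xi=\infty$. Next we solve \eqref{r} for $Y<0$ with these Cauchy data. Every coefficient lies in $\mathbb C[Y]+e^{-Y}\mathbb C[Y]$. The first terms are as follows, where the last row includes $\xi=\infty$ as a limit.
\[
\begin{array}{c|c|c|c}
&r_Y(s,0)+z&r\ \text{ for }Y<0&c\\ \hline
\xi<1&\xi-1&\xi+ce^{-Y}&1-\xi\\
\xi=1&-\sqrt\delta&1+\sqrt\delta\,c\,(e^{-Y}-1)&1\\
\xi>1&-\delta/(\xi-1)&1+\delta\big[(1-s)Y+c\,(e^{-Y}-1)\big]&\xi/(\xi-1)
\end{array}
\]
In all cases $G$ starts with $\nu$, and the factor of $e^{-Y}$ starts with $c\delta^j$. Since $e^b=\delta^{-1-j}e^\beta$, condition \eqref{bc} becomes
\begin{equation}\label{beta}
ce^\beta=\nu E(s)+\text{terms of positive order in }\sqrt\delta .
\end{equation}
The barrier enters \eqref{r} only through $\delta(Db)(r_Y+zr)$, and $r_Y+zr$ has order $\delta^j$. Hence $\beta_i$ affects $r$ on $Y<0$ only from order $\delta^{j+(i+1)/2}$ on, and it affects $G$ only from order $\delta^{1+i/2}$ on. Consequently, the coefficient of $\delta^{i/2}$ on the right of \eqref{beta} involves only $\beta_0,\dots,\beta_{i-1}$. We take $\beta_0=\log(\nu/c)+\log E$. As $E$ has no zeros, \eqref{beta} then determines all $\beta_i$ recursively. They are real at $s=0$.

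\emph{Step 2: regularity.} Enlarge the compact set so that it contains a disc about $0$ and is preserved by the backward flow. Let $\Omega_\rho$ consist of its multiples by $e^\lambda$ with $|\lambda|<(1+\rho)\eps$. Choose $\eps$ so small that $\overline{\Omega_2}\subset\Sigma_\omega$.

Truncate $b$ and $r$ at a high order, and put $q=b(0)$. For small $\delta$ we have, on $\Omega_2$,
\[
|b-q|+|Db|\le C|s|,\qquad C^{-1}\delta^{-1}\le e^q\le C\delta^{-2},
\]
with $C$ independent of the order of truncation.

Take $\chi(y)=\chi_1(y/\ell)$, where $\chi_1$ is a fixed cut-off equal to $1$ on $[1,\infty)$ and $\ell$ is a large constant. Then $|\kappa-1|+|\kappa_y|\le C|s|\ell^{-1}\one_{[0,\ell]}$. Integration by parts gives $\|(v-v(q))\one_{[0,q]}\|\le2\|v_y\|$. With \eqref{trace} this yields
\[
\|v\one_{[0,\ell]}\|\le2\|v_y\|+e^{(\ell-q)/2}|v(q)|\le2\|v_y\|+C_\ell\sqrt\delta\,\|v\|_1 .
\]
It follows that
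\[
\big|\mathfrak a_s(v,v)-\|v_y\|^2-\delta\|v\|^2\big|\le\frac C\ell\|v_y\|^2+C_\ell|s|\sqrt\delta\,\|v_y\|\|v\|_1+C\delta|s|\,\|v\|\|v\|_1 .
\]
Fix $\ell$ large, and then take $\delta$ small. Young's inequality gives
\[
\re\big(\omega\,\mathfrak a_s(v,v)\big)\ge\tfrac12\big(\|v_y\|^2+\delta\|v\|^2\big)-\Lambda\delta|s|\,\|v\|^2 ,
\]
where $\Lambda$ depends neither on $\delta$ nor on the order of truncation. So $b$ is $K$-regular with $K=\delta^{-3}$.

\emph{Step 3: the residual.} Let $M$ be given, and define $\tilde w$ by \eqref{ansatz} from the truncated series. Below the barrier, $|Y|=O(|\log\delta|)$ and $|e^{-Y}|=O(\delta^{-2})$. If the order of truncation is high enough, the errors in \eqref{r} and \eqref{bc} are therefore $O(\delta^M)$. For \eqref{r} this holds in $C^2$ below the barrier, and in the classes of Step 1 above it. The error in \eqref{lin} is obtained by integrating from $Y=0$.

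Two small corrections put $\tilde w$ into the right space. We subtract $\tilde w|_{x=0}(1-\chi)$. If $\xi\le1$, we also subtract $e\chi$, where $e=\tilde w(s,\infty)-w_\infty$. The quantity $\delta(D+1+\xi s)e$ is the error in \eqref{lin} at infinity. Integrating this ordinary differential equation shows that $e=O(\delta^{M-C})$.

Lemma \ref{l:lin} now shows that the true return function of $b$ differs from $\tilde w$ by $O(\delta^{M-C})$ in $C^3[0,q]$, uniformly on $\Omega_1$. Here $C$ does not depend on $M$. By \eqref{Hs} and the table,
\[
\Phi(b)=O(\delta^{M-C}),\qquad|\Psi(b)|\ge\delta/C .
\]
Choose $M>3N+C$ and apply Proposition \ref{p:newton}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:radius}(a)]
With $\omega=1$, Propositions \ref{p:small} and \ref{p:series} give \eqref{limit} and $\liminf R/\delta\ge2\pi/\nu$.

For the upper bound, let $s_1=(2\pi+\eps)i/\nu$ with small $\eps>0$. Consider the two spirals $s_1e^{\omega\tau}$, $\tau\le0$, for $\omega=e^{\pm i\pi/4}$. Each lies in its own $\Sigma_\omega$ and in the disc $\{|s|\le|s_1|\}$. They enter $\{|s|<2\pi/\nu\}$ on opposite sides of the simple zero $2\pi i/\nu$ of $E$. So the two branches of $\log E$ differ at $s_1$ by $\pm2\pi i$.

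By Proposition \ref{p:small}, $b$ continues along both spirals for small $\delta$, and the difference of the two values at $s_1$ tends to $\pm2\pi i$. If $R_b>\delta|s_1|$, both values would equal the sum of the series. Hence $\limsup R_b/\delta\le(2\pi+\eps)/\nu$. Since $R\le R_b$ and $\eps$ is arbitrary, both radii have the stated asymptotics.

It remains to show that $z^*\to1$ when $\xi<\infty$. Fix $z\in(0,1)$. Paying at the maximal rate gives $u=e^{-\xi s}\sum_{n\ge0}(\xi s)^ne^{\eta_nx}/n!$ with $\eta_0=0$; see \cite[Remark 2.1]{ek}. Thus $-u_x(s,0)$ is the mean of $|\eta_n|$ under the Poisson law with parameter $\xi z/\delta$. As $\delta\downarrow0$, it tends to the positive root of $\lambda^2+(\xi-1)\lambda=\xi z$, and this root exceeds $z$. So the optimal $w$ has $w_x(s,0)>1$ for small $\delta$, which forces $z<z^*$.
\end{proof}

\subsection{Large discount rates}
\begin{proof}[Proof of Theorem \ref{t:radius}(b)]
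Put $b=\beta/\delta$ and $T=\delta Y$, and expand $\beta$ and $r$ in powers of $1/\delta$. Equation \eqref{r} becomes
\[
r_{TT}=\delta^{-1}\big[(D+1)r-(1+D\beta)r_T\big]-\delta^{-2}z(1-z+D\beta)r ,
\]
with $r=1$ and $r_T=-z/\delta$ at $T=0$. So $r=1+\delta^{-1}(T^2/2-zT)+\cdots$. Condition \eqref{bc} becomes
\[
\int_0^z\beta\md z=z-\frac{z^2}2+O(\delta^{-1}),
\]
where the remainder vanishes at $z=0$. These equations determine all coefficients recursively as polynomials, and $\beta=1-z+\cdots$.

Truncate at a high order, and work on concentric discs inside $\{|z|<1-\eps\}$. Take $q=b(0)$ and $\chi=y/q$, so that $\kappa=1-z+O(1/\delta)$ and $\alpha=O(1)$. Choose $\omega=1-z$. The discs are invariant, and $\re(\omega\kappa^{-2})$ is bounded below by a positive constant.

We have $q=O(1/\delta)$, $\|v\|\le Cq\|v_y\|$ and $|v(q)|^2\le Cq\|v_y\|^2$. So the first term of $\mathfrak a_s$ dominates the others, and $b$ is $\delta^2$-regular with $\Lambda$ depending only on $\eps$. As in Step 3 above, $\Phi(b)=O(\delta^{-M})$ for any prescribed $M$, while $\Psi(b)\sim\delta$. Propositions \ref{p:newton} and \ref{p:series} give $R\ge1-2\eps$ for large $\delta$.
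\end{proof}

\section{Examples}
We return to the original units.

\subsection{When can the series be used at time zero?}
Fix $\mu,\sigma,\xi$ and $\lambda=\gamma(\mu\wedge\xi)/\delta$, and let $\delta$ be small. By Theorem \ref{t:radius}, all the series converge for every $t\ge0$ if $\lambda<2\pi$. If $\lambda>2\pi$, the barrier series diverges at $t=0$, so no increase of numerical precision can help. Formula \eqref{ML} still gives the optimal barrier.

For $\xi\le\mu$, the number $\lambda$ is the constant $\Delta=\gamma\xi/\delta$ of \cite{ek}. In this regime, raising the maximal rate can therefore destroy convergence. The numerical example of \cite{ek} has $\delta\sigma^2/(2\mu^2)=10/9$, which is neither small nor large. Theorem \ref{t:main} applies to it whenever $\xi>1/6$, but our results do not decide whether its series converge at $t=0$.

\subsection{The shape of the barrier}
Let $B_n$ denote the Bernoulli numbers, with $B_1=\frac12$. Expanding \eqref{limit} gives, for each $n\ge1$,
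\[
\lim_{\delta\downarrow0}\Big(\frac\delta{\mu\wedge\xi}\Big)^na_n=\frac{\sigma^2}{2\mu}\cdot\frac{B_n}{n\cdot n!} .
\]
In particular, $a_1>0$ for small $\delta$. A little risk aversion then raises the barrier above its risk-neutral level, while enough of it brings the barrier down to zero. So for small $\delta$ the optimal barrier is not monotone in the risk aversion.

\appendix
\section{Appendix}
We use the standard $L^p$ and Schauder estimates for linear parabolic equations \cite{lieb}. We also use Harnack's inequality for divergence-form equations with bounded coefficients \cite{as}.

\begin{proof}[Proof of Lemma \ref{l:lin}]
Let $s(\tau)$, $\tau\le0$, be the solution of $\dot s=\omega(s)s$ with $s(0)=s$. It is holomorphic in $s$, and $\int_{-\infty}^0|s(\tau)|\md\tau\le\Lambda^2$. Along it, \eqref{abs} reads
\[
\delta\dot v+\omega A_{s(\tau)}v=\omega F .
\]
Multiply $v$ by $\exp(-\Lambda\int_{-\infty}^\tau|s|)$, a factor between $e^{-\Lambda^3}$ and $1$, and call the result $\tilde v$. By \eqref{coer},
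\begin{equation}\label{energy}
\delta\frac{\rm d}{{\rm d}\tau}\|\tilde v\|^2+K^{-1}\|\tilde v\|_1^2\le\Lambda^2K\|F\|_{\cV'}^2 .
\end{equation}
Lions' theorem for bounded forms satisfying G\aa rding's inequality \cite[Chapter 3]{lm} gives a unique solution on $[-n,0]$ with $v(-n)=0$. It is obtained by inverting an operator that depends holomorphically on $s$ and on the parameters. Hence its value at $\tau=0$ is holomorphic in them.

By \eqref{energy}, these values converge uniformly in $L^2(m\md y)$ as $n\to\infty$. The limit $v(s)$ is holomorphic, and $\|v(s)\|\le K^CM$. Inequality \eqref{energy} also shows that there is only one bounded solution along each backward orbit. This proves uniqueness, and it shows that $v$ solves \eqref{abs} along the orbits.

For large $\lambda$, the operator $\omega A_s+\lambda:\cV\to\cV'$ is invertible, and
\[
v=(\omega A_s+\lambda)^{-1}(\omega F+\lambda v-\delta\omega Dv).
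\]
So $v$ is holomorphic with values in $\cV$. Applying \eqref{energy} to differences gives continuous dependence.

Finally, $m\ge1/K$ on $(0,q)$. There \eqref{abs} is a second-order ordinary differential equation in $y$ with right-hand side $F-\delta Dv$. Cauchy's estimate bounds $Dv$ in $L^2(0,q)$, and hence $v$ in $H^2(0,q)$. Repeating this once bounds $v$ in $H^4(0,q)\subset C^3[0,q]$. Each step costs a factor $(K/\rho)^C$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:apriori}]
We work on $[s_0,s^*)$ for a small $s_0>0$. The optimal $u$ is non-increasing in $s$. So \eqref{log} gives $P_x\ge P^2-P\ge-\frac14$ below the barrier, and
\[
b\ge4\big(P(s,0)-z\big)\ge4z(p^*-1).
\]
Thus $b$ is bounded away from zero if $p^*>1$.

\emph{The case $\xi<\infty$.} Here $e^{-\xi s}\le u(s,b)\le e^{-zb}$, so $b\le\xi/\delta$. The bounded function $w$ solves $\delta(D+1)w=w_{xx}+w_x+\xi H^-$, whose non-linearity is Lipschitz. Hence $w_x$, $w_{xx}$ and $Dw$ are H\"older continuous up to $s^*$.

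Harnack's inequality for $-P_x$ shows that $P_x<0$ for $x>0$, including at $s=s^*$. If $p^*=1$, it follows that $P(s^*,x)<z^*$ for all $x>0$, and so $b\to0$. If $p^*>1$, it follows that $b$ has a positive limit and that $\Psi(b)=uP_x/z$ stays away from zero.

In the latter case, define $\Xi(s,p)$ near $(s^*,0)$ by $P(s,\Xi)=z+p$. Then $b=\Xi(\cdot,0)$, and $\Xi_p$ is H\"older continuous and non-zero. Equation \eqref{burgers} gives $D\Xi\in L^2$ and
\[
\delta D\Xi=-(1/\Xi_p)_p+\delta z\Xi_p+2(z+p)-1+\xi\one_{\{p<0\}} .
\]
The discontinuous term does not depend on $s$. So, for $n\ge1$, the function $f=D^n\Xi$ solves
\[
\delta Df=(\Xi_p^{-2}f_p+f_1)_p+\delta zf_p+f_2 ,
\]
where $f_1$ and $f_2$ are smooth functions of $s$ and of $D^i\Xi_p$, $i<n$.

Suppose that these $D^i\Xi_p$ are H\"older continuous and that $f\in L^2$, up to $s^*$. The interior Schauder estimate in divergence form makes $f$ and $f_p$ H\"older continuous. Then $\Xi_p^{-2}$ and $f_1$ have bounded $s$-derivatives. Testing with $Df$ times a squared cut-off gives $Df\in L^2$. By induction, $b$ is $C^\infty$ up to $s^*$.

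\emph{The case $\xi=\infty$.} Use the time $\tau=\delta^{-1}\log s$, and put $k=\partial_zP$. Differentiating \eqref{burgers} and the boundary condition at $0$ gives
\[
k_\tau=k_{xx}+(1-2P)k_x-(\delta+2P_x)k,\qquad k_x=(2P-1)k\ \text{ at }x=0 .
\]
On the barrier, $P=z$ and $P_x=0$. There we obtain $k=1$, $P_{xx}=\delta z$ and $k_x=-\dot b$.

The coefficients are bounded, since $0\le P\le1$ and $-\frac14\le P_x\le0$. At $s_0$ the function $k$ is close to $w_0'\ge1$. Comparison with $\exp(\pm(2e^{-x}+C(\tau-\tau_0)+C))$ gives constants $0<k_0<1<k_1$ with $k_0\le k\le k_1$.

Put $y=b-x$. By \eqref{burgers}, the function $f=-P_x$ satisfies $f_y\ge\delta zk_0-f$ and $f(0)=0$. Hence
\[
P(s,0)-z\ge\delta zk_0\,(b-1+e^{-b}).
\]
If $p^*=1$, this shows that $b\to0$.

Now let $p^*>1$. In the variable $y$ we have
\[
k_\tau=k_{yy}-(\dot b+1-2P)k_y+O(1),\qquad k(\tau,0)=1,\qquad k_y(\tau,0)=\dot b .
\]
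Let $M$ be the maximum of $-\dot b$ on a compact time interval starting at $\tau_0$. Put $\lambda=M+2$ and $\vartheta=1-k_0/2$, and define $\ell$ by $\vartheta(1-e^{-\ell})=1-k_0$. Consider
\[
\underline k=1-\vartheta(1-e^{-\lambda y}),\qquad0\le y\le\ell/\lambda .
\]
It satisfies $\underline k_{yy}-(\dot b+1-2P)\underline k_y\ge\vartheta\lambda e^{-\ell}$. If $M$ exceeds a fixed constant, $\underline k$ is therefore a subsolution, and it lies below $k$ on the parabolic boundary. This gives $\dot b\ge-\vartheta\lambda$, that is, $M\le\vartheta(M+2)$. So $\dot b$ is bounded below up to $s^*$.

For a sufficiently large constant $\lambda$, the function $1+2k_1(1-e^{-\lambda y})$ is then a supersolution on $[0,1/\lambda]$ that lies above $k$. Hence $\dot b\le2k_1\lambda$.

Near $y=0$, the functions $P$ and $k$ now solve Dirichlet problems with bounded coefficients and smooth boundary values. The $L^p$ estimates make $\dot b=k_y(\cdot,0)$ H\"older continuous. If $\dot b\in C^{\varrho/2}$ for a non-integer $\varrho>0$, the Schauder estimates put $P$, and then $k$, in $C^{1+\varrho/2,\,2+\varrho}$. Thus $\dot b\in C^{(1+\varrho)/2}$. Iterating, we find that $b$ is $C^\infty$ up to $s^*$. Finally, $\Psi(b)=uP_{xx}/z=\delta u\ge\delta e^{-b}$.
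\end{proof}

\end{document}
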